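# A NEARLY INSTANCE-OPTIMAL SPECTRAL METHOD FOR ARBITRARY MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time spectral algorithm that arranges unlabeled points in a tree of clusters and has no parameters. Suppose the points come from a mixture of $k$ *arbitrary* distributions in $\Re^n$. Let $\beta$ be the largest Bayes error of any mixture with the same weights, means, and variance bounds. We prove that, up to sampling error, some $k$ clusters of the tree correctly classify all but an $O(\sqrt{\beta\log k})$ fraction of the points. No separation is assumed, and the weights and variances may differ arbitrarily. No algorithm can improve this bound by more than a factor $O(\sqrt{\log(1/\beta)})$. As a consequence, the pairwise separation of order $\sqrt k$ in earlier work can be replaced by a separation of order $\sqrt{\log k}$ measured on groups of means, and this order is optimal.

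**Key words.** mixture models, principal component analysis, Bayes error, hierarchical clustering

**AMS subject classifications.** 62H30, 68Q32, 68T05

## 1. Introduction.

A mixture is a distribution $F=\sum_{i=1}^k w_iF_i$ on $\Re^n$, where the components $F_i$ and the positive weights $w_i$ are unknown. Given a sample from $F$, we wish to group the points according to the component that produced them. Write $\mu_i$ for the mean of $F_i$, and let $\sigma_i^2>0$ be an upper bound on its variance in every direction.

Principal component analysis (PCA) is a standard tool for this problem. Its guarantees usually require every two means to be far apart in comparison with the $\sigma_i$. The required distance is dictated by the worst arrangement of $k$ means, and it grows polynomially with $k$. Many mixtures that are easy to classify fall far short of it.

In this paper, we ask for a guarantee that adapts to the mixture at hand. *If the weights, means, and variances make accurate classification possible at all, can a spectral method achieve it without being told any of them?* We show that it can, up to a logarithmic factor that is essentially unavoidable. We first review what is known.

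**1.1. Recent theoretical work.** Vempala and Wang [21] analyzed spectral projection for spherical Gaussians. Kannan, Salmasian, and Vempala [13] showed that the top principal components of an arbitrary mixture pass close to its means on average. By projecting repeatedly, they classified logconcave mixtures with weights at least $w_{\min}$ and

$$|\mu_i-\mu_j|=(\sigma_i+\sigma_j)\,\Omega^*(k^{3/2}/w_{\min}^2),$$

where $\Omega^*$ hides logarithmic factors. Achlioptas and McSherry [1] improved the dependence on $k$ and $w_{\min}$. Kumar and Kannan [16] and Awasthi and Sheffet [2] gave deterministic conditions on the sample.

For arbitrary components, Diakonikolas et al. [6] obtained separation $\max_i\sigma_i/\sqrt{w_{\min}}$. The closest result to ours is that of Diakonikolas, Kane, Lee, and Pittas [7], who require

$$|\mu_i-\mu_j|=(\sigma_i+\sigma_j)\,\Omega(1/\sqrt{w_{\min}}).$$

Their algorithm is given $w_{\min}$, and for unequal weights it returns a refinement of the true partition. For equal weights, the resulting factor $\sqrt k$ is optimal among conditions on the smallest pairwise distance.

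Smaller separations are known under further assumptions. Certified bounds on higher moments allow any fixed power of $k$, in polynomial time whose degree grows as the power decreases [11, 15]. For spherical Gaussians, nearly $\sqrt{\log k}$ suffices [18]. Brubaker and Vempala [4] treat Gaussians separated only along particular directions.

**1.2. New results.** Our benchmark is the *worst-case Bayes error*

$$\beta=\sup_{F_1',\dots,F_k'}\ \inf_{\psi:\Re^n\to\{1,\dots,k\}}\ \sum_{i=1}^k w_i\Pr_{x\sim F_i'}(\psi(x)\ne i),$$

where $F_i'$ ranges over distributions with mean $\mu_i$ and covariance at most $\sigma_i^2I$. No guarantee stated in terms of the $w_i,\mu_i,\sigma_i$ can promise an error below $\beta$, even for a classifier that knows the components. Benchmarks of this kind are used in supervised learning [17].

With unequal weights and variances, the data need not determine a single partition. For example, two distant pairs of equal point masses form a three-component mixture in two different ways [7]. Following Balcan, Blum, and Vempala [3], we therefore output a tree of clusters. Its error, denoted by $\mathrm{err}$, is that of the best choice of $k$ disjoint nodes. On $N$ points there are at most $(2N)^k$ choices. By Hoeffding's inequality, a tree thus cannot beat the Bayes error by more than $O(\sqrt{k\log N/N})$ in expectation.

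Our algorithm is given only the sample. With $N\ge\varepsilon^{-2}kn\ln(2n)$ points, it achieves

$$\mathsf E(\mathrm{err})=O\big(\sqrt{\beta\log k}+\varepsilon\big) \tag{1}$$

for every mixture (Corollary 3). In particular, the error tends to zero whenever $\beta=o(1/\log k)$ and $\varepsilon\to0$. On the other hand, there are mixtures with $\beta=O(\log\log k/\log k)$ on which every algorithm has constant error (Theorem 4).

The analysis also gives an explicit separation condition. Call the mixture *$\gamma$-separated* if, for every probability vector $\pi$ with all entries at most $1/2$,

$$\Big\|\sum_i\pi_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)^T\Big\|\ \ge\ \gamma^2\sum_i\pi_i\sigma_i^2,\qquad\text{where }\bar\mu=\sum_i\pi_i\mu_i. \tag{2}$$

In words, every group of means has a direction in which it spreads more widely than its components do. Under (2), the error is $O(\sqrt{\log k}/\gamma+\varepsilon)$ for all weights. The threshold $\sqrt{\log k}$ is optimal even when the components are known. Here are two examples.

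- Suppose $|\mu_i-\mu_j|\ge\Delta(\sigma_i+\sigma_j)$ and the means span an affine space of dimension $d<k$. The matrix in (2) has rank at most $d$ and trace at least $\frac12\Delta^2\sum\pi_i\sigma_i^2$. Hence (2) holds with $\gamma=\Delta/\sqrt{2d}$.
- Suppose all $\sigma_i=\sigma$ and the means are the leaves of a binary tree whose edges are orthogonal vectors of length at least $\Delta\sigma$, as in a hierarchy of topics. Descending from the root to the heavier child, we find an edge with between $1/4$ and $1/2$ of $\pi$ below it. Its direction gives (2) with $\gamma=\sqrt3\Delta/4$. So $\Delta$ of order $\sqrt{\log k}$ suffices, although the means span $k-1$ dimensions. The results of [6, 7] require the closest means to be $\Omega(\sigma\sqrt k)$ apart.

TABLE 1
*Comparison. Logarithmic factors are omitted in the first two rows.*

| Authors | Condition | Components |
|---|---|---|
| Kannan, Salmasian, and Vempala [13] | distances $(\sigma_i+\sigma_j)k^{3/2}/w_{\min}^2$ | logconcave |
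| Diakonikolas et al. [6] | distances $\max_i\sigma_i/\sqrt{w_{\min}}$ | arbitrary |
| Diakonikolas et al. [7] | distances $(\sigma_i+\sigma_j)/\sqrt{w_{\min}}$ | arbitrary |
| This paper | $\beta\ll1/\log k$, or (2) with $\gamma\gg\sqrt{\log k}$ | arbitrary |

Our guarantee bounds the total fraction of errors, whereas [7, 13] control each component separately. Also, for equal weights on a regular simplex, we need a factor $\sqrt{\log k}$ more separation than [7].

The algorithm repeatedly reweights the sample along its current top principal component. It is a discrete relative of Eldan's stochastic localization [9], in the Bayesian form of El Alaoui and Montanari [8]. Reweighted PCA appears in [4]. Quadratic scores, and the idea of charging lost points to the progress of a recursion, appear in the multifilter of [5]. The form of (1) resembles the guarantee for recursive spectral partitioning of graphs in [14].

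**1.3. Notation.** Throughout, $k\ge2$, $\|\cdot\|$ is the spectral norm, and implied constants are absolute. The sample $S$ has $N$ points, counted with multiplicity. A set $X\subseteq S$ is *$\sigma$-bounded about $\mu$* if

$$\frac1{|X|}\sum_{x\in X}\big(v\cdot(x-\mu)\big)^2\le\sigma^2\quad\text{for every unit vector }v.$$

Then the mean of $X$ is within $\sigma$ of $\mu$, and every point of $X$ is within $\sigma\sqrt N$ of $\mu$.

A *tree* is a family of subsets of $S$, called nodes, any two of which are nested or disjoint. Its error with respect to disjoint sets $S_1,\dots,S_k\subseteq S$ is

$$\mathrm{err}=1-\frac1N\max\sum_{i=1}^k|B_i\cap S_i|.$$

The maximum is over pairwise disjoint sets $B_i$, each of which is a node or is empty.

For distributions on a finite set, $\mathrm{TV}$ is the total variation distance. The squared Hellinger distance is

$$D(P,Q)=1-\sum\sqrt{PQ}=\tfrac12\sum\big(\sqrt P-\sqrt Q\big)^2.$$

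## 2. Margins.

In this section, we prove a general property of mixtures with small $\beta$: every group of their means has a large principal component.

Call a nonnegative vector $q$ *balanced* if no entry exceeds the sum of the others. For $m\in\Re^n$, set

$$\Lambda(q,m)=\Big\|\sum_iq_i(\mu_i-m)(\mu_i-m)^T\Big\|.$$

Positive numbers $r_i$ are *margins* for the points $\mu_i$ if

$$r^2\sum_{i:\,r_i\ge r}q_i\le\Lambda(q,m)\quad\text{for all balanced }q,\text{ all }m,\text{ and all }r>0. \tag{3}$$

Margins remain margins when some of the points are deleted. For a $\gamma$-separated mixture, the numbers $r_i=\gamma\sigma_i$ are margins, since (2) gives $\Lambda(q,m)\ge\sum q_ir_i^2$.

**THEOREM 1.** *For every mixture, there is a set $J$ of components whose means have margins $r_i$ such that*

$$\sum_{i\notin J}w_i\le12\beta\qquad\text{and}\qquad\sum_{i\in J}w_i\frac{\sigma_i^2}{r_i^2}\le24\beta.$$

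*Proof.* Consider finitely supported weights $z_{ij}(y)=z_{ji}(y)\ge0$, where $i\ne j$ and $y\in\Re^n$. Maximize $Z=\sum_{i<j}\sum_yz_{ij}(y)$ subject to

$$\sum_{j,y}z_{ij}(y)\le w_i,\qquad\sum_{j,y}z_{ij}(y)(y-\mu_i)(y-\mu_i)^T\preceq w_i\sigma_i^2I\qquad\text{for all }i.$$

Given a feasible $z$, let $F_i'$ put mass $z_{ij}(y)/(2w_i)$ at each of $y$ and $2\mu_i-y$, for all $j$ and $y$, and put its remaining mass at $\mu_i$. Then $F_i'$ has mean $\mu_i$ and covariance at most $\sigma_i^2I$. At $y$, a classifier is wrong for at least one of $i$ and $j$. Hence $Z\le2\beta$.

The point $z=0$ satisfies the constraints strictly. In particular, the optimum is positive, and so is $\beta$. Lagrange duality [19, section 8.3] gives numbers $a_i\ge0$ and matrices $M_i\succeq0$ with $\sum w_i(a_i+\sigma_i^2\operatorname{tr}M_i)\le2\beta$ and

$$a_i+a_j+|y-\mu_i|_i^2+|y-\mu_j|_j^2\ge1\quad\text{for all }y\text{ and }i\ne j,$$

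where $|u|_i^2=u^TM_iu$. Adding a small multiple of $I$ makes every $M_i$ nonzero, with $3\beta$ in place of $2\beta$. Set

$$J=\{i:a_i\le1/4\},\qquad r_i^2=\frac1{8\operatorname{tr}M_i}.$$

The two stated inequalities follow, and

$$|y-\mu_i|_i^2+|y-\mu_j|_j^2\ge\tfrac12\quad\text{for all }y\text{ and distinct }i,j\in J. \tag{4}$$

It remains to verify (3). Fix a balanced $q$ on $J$, a point $m$, and $r>0$. Write $\Lambda=\Lambda(q,m)$, $K=\{i\in J:r_i\ge r\}$, and $q(K)=\sum_{i\in K}q_i$. For $i\in K$,

$$\sum_{j\in J}q_j|\mu_j-m|_i^2\le\Lambda\operatorname{tr}M_i\le\frac{\Lambda}{8r^2}. \tag{5}$$

Suppose first that $q_i\le q(K)/2$ for all $i\in K$. Apply (4) at $y=\mu_i+\mu_j-m$, multiply by $q_iq_j$, and sum over ordered pairs of distinct elements of $K$. By (5),

$$\frac{q(K)^2}4\le2\sum_{i\in K}q_i\sum_{j\in K}q_j|\mu_j-m|_i^2\le\frac{q(K)\Lambda}{4r^2}.$$

Otherwise, some $i\in K$ has $q_i>q(K)/2$. Applying (4) at $y=\mu_j$ gives

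$$\tfrac12\le2|\mu_j-m|_i^2+2|\mu_i-m|_i^2\quad\text{for }j\in J\setminus\{i\}.$$

Average this with weights proportional to $q_j$. Since $\sum_{j\ne i}q_j\ge q_i$, inequality (5) gives $q_i/2\le\Lambda/(4r^2)$. In both cases, $r^2q(K)\le\Lambda$. ∎

## 3. An iterative spectral algorithm.

The algorithm is based on an experiment in which a hidden point $x\in S$ gives noisy answers to a sequence of questions. Most questions concern its coordinate along the top principal component of the sample, reweighted by the earlier answers. Two points are considered similar for as long as their answers have similar distributions.

A sequence $\theta$ of answers is a *transcript*. Let $P_x(\theta)$ be its probability when the hidden point is $x$, and set

$$P(\theta)=\frac1N\sum_{x\in S}P_x(\theta),\qquad p_\theta(x)=\frac{P_x(\theta)}{NP(\theta)}.$$

We consider only transcripts with $P(\theta)>0$. Let $m_\theta$ be the mean of $p_\theta$ and $V_\theta$ the largest eigenvalue of its covariance. Let $v_\theta$ be a corresponding unit eigenvector, chosen by a fixed rule. If $V_\theta=0$, set $v_\theta=0$ instead.

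We may assume $\operatorname{diam}(S)>0$. The experiment runs through levels $\ell=0,1,2,\dots$, with

$$\rho_\ell=2^{-\ell}\operatorname{diam}(S),\qquad T=24N^3,\qquad\eta_\ell=\frac1{T\rho_\ell^2}.$$

Level $\ell$ begins with a *linkage step*. Join two points of $S$ if their distance is at most $2\sqrt N\rho_\ell$. The answer is the connected component of this graph that contains $x$. This step only bounds the range of the coordinates.

It is followed by $T$ *tests*. Given the current transcript $\theta$, put $u=v_\theta\cdot(x-m_\theta)$. The answer to the test is $+$ or $-$, with respective probabilities

$$\eta_\ell\Big[\big(u\pm\sqrt{V_\theta}\big)^2+V_\theta\Big], \tag{6}$$

and is $0$ otherwise. Lemma 6 shows that this is well defined.

Let $d_\ell(x,y)$ be the total variation distance between $P_x$ and $P_y$ on transcripts through level $\ell$. It is nondecreasing in $\ell$. Let $L$ be the first level at which $2\sqrt N\rho_L$ is smaller than every positive distance in $S$. Then $d_\ell=d_L$ for all $\ell\ge L$.

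> **ALGORITHM.**
>
> 1. By simulating the experiment, estimate $d_\ell(x,y)$ to within $0.05$ for all $x,y\in S$ and $\ell\le L$.
> 2. For each $\ell\le L$, form a partition $\Pi_\ell$ as follows. The ball of a remaining point consists of the remaining points at estimated distance at most $0.15$ from it. Remove a largest ball, make it a part, and repeat.
> 3. Start with the singletons as the current nodes. For $\ell=L,L-1,\dots,0$ and each part $A$ of $\Pi_\ell$, merge into one node all current nodes $B$ with $|B\cap A|>\frac23|B|$.
> 4. Output the singletons, all nodes formed in step 3, and $S$.

For step 1, note that

$$d_\ell(x,y)=\mathsf E_{\theta\sim P_x}\max\{0,\,1-P_y(\theta)/P_x(\theta)\},$$

and a simulation computes all the likelihoods $P_y(\theta)$. By Hoeffding's inequality, $O(\log(NL))$ simulations for each $x$ make all estimates accurate with probability at least $1-1/N$. The algorithm thus uses $O(N^4L\log(NL))$ eigenvector computations and polynomially many other arithmetic operations. Here $L$ is logarithmic in $N$ and in the ratio of the largest to the smallest positive distance.

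Our main result makes no assumption about how the points were generated.

**THEOREM 2.** *With probability at least $1-1/N$, the tree has the following property. Let $S=S_0\cup S_1\cup\dots\cup S_k$ be any partition, and let $w_i=|S_i|/N$. Suppose that each $S_i$ with $i\ge1$ is nonempty and $\sigma_i$-bounded about a point $\mu_i$, and that these points have margins $r_i$. Put*

$$\kappa=\sum_{i=1}^kw_i\frac{\sigma_i^2}{r_i^2},\qquad H=1+\sum_{i=1}^kw_i\ln\frac1{w_i}\le2+\ln k.$$

*Then the error with respect to $S_1,\dots,S_k$ is $O\big(\sqrt{\kappa H}+w_0\big)$.*

*Remark.* The set $S_0$ is arbitrary, the dimension does not appear, and one tree serves all partitions at once. We have not tried to optimize the constants or the running time.

Together with Theorem 1, this gives the guarantee for random samples.

**COROLLARY 3.** *Let $0<\varepsilon<1$. Run the algorithm on $N\ge\varepsilon^{-2}kn\ln(2n)$ independent samples from any mixture of $k$ distributions. Then*

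$$\mathsf E(\mathrm{err})=O\big(\sqrt{\beta\log k}+\varepsilon\big).$$

*If the mixture is $\gamma$-separated, then also $\mathsf E(\mathrm{err})=O(\sqrt{\log k}/\gamma+\varepsilon)$. Both bounds remain true if an adversary replaces $\varepsilon N$ of the points.*

The next theorem limits all algorithms, whatever their running time.

**THEOREM 4.**

(a) *For each $d\ge2$, there is a mixture of $k=2^d$ components that is $(\sqrt d/7)$-separated and has Bayes error $1/2$.*

(b) *For all integers $m\ge4$ and $1\le d\le m$, there is a finite family of mixtures with $\log k=\Theta(d\log m)$ and $\beta\le9d/m^2$ that has the following property. For all sufficiently large $N$, every algorithm that outputs a tree has $\mathsf E(\mathrm{err})\ge d/(80m)$ on some member of the family.*

In (b), Corollary 3 gives error $O((d/m)\sqrt{\log m})$, so the two bounds differ by a factor $O(\sqrt{\log m})$. The choice $d=m$ gives constant error with $\beta=O(\log\log k/\log k)$.

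Theorem 2 is proved in section 4.3, Corollary 3 in section 4.4, and Theorem 4 in section 4.6.

## 4. Analysis.

**4.1. Preliminaries.** We use three standard facts about $D$. It does not increase on passing to marginals. It satisfies $\mathrm{TV}\le\sqrt{2D}$. Finally, since $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise, every event $\mathcal E$ satisfies

$$P(\mathcal E)\le2Q(\mathcal E)+4D(P,Q). \tag{7}$$

The following chain rule is known; see Jayram [12] and Foster et al. [10]. We include a short proof.

**LEMMA 5.** *Let $Q$ and $Q'$ be distributions with the same finite support on sequences of a fixed length. Let $D_t$ be the squared Hellinger distance between their conditional laws for the next symbol, given the first $t$ symbols. Then $D(Q,Q')\le10\,\mathsf E_Q\sum_tD_t$.*

*Proof.* Write $a=\mathsf E_Q\sum_tD_t$ and $U_t=\sqrt{Q'(\theta_t)/Q(\theta_t)}$, where $\theta_t$ is the prefix of length $t$. Under $Q$, the sequence $U_t^2$ is a martingale and $\mathsf E(U_{t+1}\mid\theta_t)=U_t(1-D_t)$. Let $\tau$ be the first time that $U_t>2$, or the final time if there is none. Then

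$$1-\mathsf EU_\tau=\mathsf E\sum_{t<\tau}U_tD_t\le2a,\qquad\mathsf E(U_\tau-1)^2=2(1-\mathsf EU_\tau)\le4a.$$

Since $u\le2(u-1)^2$ for $u\ge2$, we have $\mathsf E(U_\tau;U_\tau>2)\le8a$. If $U_\tau\le2$, then $\tau$ is the final time. Therefore $1-D(Q,Q')\ge\mathsf E(U_\tau;U_\tau\le2)\ge1-10a$. ∎

**4.2. Properties of the experiment.** We first consider a single test. It treats nearby points almost alike, but it distinguishes every point from the average of $p_\theta$.

**LEMMA 6.** *Consider a test of level $\ell$ after the transcript $\theta$, and let $K$ be the answer to the latest linkage step. Let $z$ and $z'$ be within distance $\rho_\ell$ of the convex hull of $K$. Then (6) defines laws $\nu_z$ and $\nu_{z'}$ on $\{+,-,0\}$. With $\bar\nu=\sum_xp_\theta(x)\nu_x$, we have*

(a) $D(\nu_z,\nu_{z'})\le2\eta_\ell\big(v_\theta\cdot(z-z')\big)^2$;

(b) $D(\nu_z,\bar\nu)\ge\eta_\ell V_\theta/20$.

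*Moreover, $\eta_\ell V_\theta\le1$.*

*Proof.* Write $V=V_\theta$, $\eta=\eta_\ell$, and $u=v_\theta\cdot(z-m_\theta)$. The distribution $p_\theta$ is supported on $K$, whose diameter is at most $2(N-1)\sqrt N\rho_\ell$. Hence $u^2\le4N^3\rho_\ell^2$ and $V\le N^3\rho_\ell^2$. So $\eta V\le1$, and the two probabilities in (6) sum to $\eta(2u^2+4V)\le1/2$.

(a) Both coordinates of $\alpha=(\sqrt{\nu_z(+)},\sqrt{\nu_z(-)})$ are $\sqrt\eta$-Lipschitz functions of $u$. Also, $\sqrt{\nu_z(0)}=\sqrt{1-|\alpha|^2}$ is $1$-Lipschitz in $\alpha$ on the disk $|\alpha|^2\le1/2$. The bound follows.

(b) We have $\bar\nu(+)=\bar\nu(-)=3\eta V$. If $|u|\le2\sqrt V$, one of the probabilities (6) is at most $2\eta V$. Otherwise, one of them is at least $10\eta V$. In either case, $D(\nu_z,\bar\nu)\ge\frac12(\sqrt3-\sqrt2)^2\eta V\ge\eta V/20$. ∎

Now let $X\subseteq S$ be nonempty and $\sigma$-bounded about $\mu$, and suppose $\sigma\le\rho_\ell$. All points of $X$ give the same answers to the linkage steps through level $\ell$. We can therefore run the experiment through level $\ell$ with $\mu$ as the hidden point: it copies those linkage answers and answers the tests by (6). The questions are still computed from $S$.

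Let $Q$ be the law of the resulting transcript. It has the same support as $P_x$ for each $x\in X$. Indeed, all three answers to a test are possible when $V_\theta>0$, and only $0$ is possible otherwise.

**LEMMA 7.** *Let $w=|X|/N$. On transcripts through level $\ell$,*

(a) $\displaystyle\frac1{|X|}\sum_{x\in X}D(Q,P_x)\le27\sigma^2/\rho_\ell^2$;

(b) $\displaystyle\mathsf E_Q\sum_t\eta(t)\,V_{\theta_t}\,\mathbf 1\{P(\theta_t)\ge wQ(\theta_t)/8\}\le42+10\ln(1/w)$.

*Here $\eta(t)=\eta_j$ if the step after $\theta_t$ is a test of level $j$, and $\eta(t)=0$ if it is a linkage step.*

*Proof.* (a) By Lemmas 5 and 6(a),

$$D(Q,P_x)\le20\,\mathsf E_Q\sum_t\eta(t)\big(v_{\theta_t}\cdot(x-\mu)\big)^2.$$

The law $Q$ does not depend on $x$, so we may average over $x\in X$ inside the expectation. Now use $\sum_t\eta(t)=\sum_{j\le\ell}\rho_j^{-2}\le\frac43\rho_\ell^{-2}$.

(b) Put

$$A_t=\sum_{s<t}\eta(s)V_{\theta_s},\qquad W_t=e^{A_t/20}\sqrt{P(\theta_t)/Q(\theta_t)}.$$

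Under $P$, the conditional law of the answer to a test is $\bar\nu$. By Lemma 6(b), $W_t$ is therefore a nonnegative supermartingale under $Q$, with $W_0=1$. At linkage steps, this uses only $D\ge0$. Its maximum $W^*$ satisfies $Q(W^*\ge y)\le1/y$, so $\mathsf E_Q\ln W^*\le1$.

Whenever the indicator equals $1$, we have $A_t\le20\ln W^*+10\ln(8/w)$. Apply this at the last such time. The term at that time adds at most $1$ to the sum, and the bound follows. ∎

**4.3. Proof of Theorem 2.** Assume that all estimates in step 1 are accurate. The rest of the argument is deterministic and applies to every partition.

Put $\xi=\sqrt{\kappa H}$. We may assume $0<\xi\le1/4$; the case $\kappa=0$ follows by increasing the $\sigma_i$ slightly. Let $\lambda=\sqrt{H/\xi}\ge2$, so that

$$\lambda^2\kappa=H/\lambda^2=\xi.$$

Move into $S_0$ every component with $\sigma_i>r_i/(2\lambda)$. This increases $w_0$ by at most $4\xi$. From now on, $i$ ranges over the remaining components and $w_0$ denotes the new weight of $S_0$. If at most one component remains, the node $S$ proves the theorem.

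Otherwise, take $i\ne j$ and $r=\max(r_i,r_j)$. Apply (3) with $q_i=q_j=1$ and with $m$ the midpoint of the two means. This gives

$$\sqrt2\,r\le|\mu_i-\mu_j|\le\operatorname{diam}(S)+\sigma_i+\sigma_j\le\rho_0+r/2.$$

Thus $r_i\le2\rho_0$, and each $i$ has a level $\ell(i)\ge0$ with

$$\sigma_i\le\frac{r_i}{2\lambda}<\rho_{\ell(i)}\le\frac{r_i}\lambda.$$

Let $Q_i$ be the law of the transcript of $\mu_i$ through level $\ell(i)$. Let $D_i$ be the average of $D(Q_i,P_x)$ over $x\in S_i$. By the choice of $\ell(i)$ and Lemma 7(a),

$$\sum_iw_i\sum_{\ell\le\ell(i)}\frac{\sigma_i^2}{\rho_\ell^2}\le6\xi,\qquad\sum_iw_iD_i\le108\xi. \tag{8}$$

So through level $\ell(i)$, most points of $S_i$ answer much as $\mu_i$ does. The next lemma shows that their answers already identify the component.

**LEMMA 8.** *There are pairwise disjoint events $\mathcal C_i$, with $\mathcal C_i$ determined by the transcript through level $\ell(i)$, such that*

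$$\Phi:=\sum_iw_i\big(1-Q_i(\mathcal C_i)\big)=O(\xi+w_0).$$

*Proof.* Call $i$ *intact* at $\theta$ if at least half of the points $x\in S_i$ satisfy $P_x(\theta)\ge Q_i(\theta)/4$. In that case, $P(\theta)\ge w_iQ_i(\theta)/8$.

For each time $t$ just before a test of level $\ell$, let

$$f(t)=\sum_{i:\,\ell(i)\ge\ell}w_i\,\mathsf E_{Q_i}\big(V_{\theta_t};\ i\text{ is intact at }\theta_t\big).$$

Among the $T$ such times, let $t_\ell$ minimize $f$. A transcript of length $t_\ell$ is a *checkpoint* of level $\ell$. Since $T\eta_\ell=\rho_\ell^{-2}$, Lemma 7(b) gives

$$\sum_\ell\frac{f(t_\ell)}{\rho_\ell^2}\le\sum_t\eta(t)f(t)\le42H. \tag{9}$$

We examine checkpoints level by level. Every checkpoint of level $0$ is examined, and all components arrive at it. At an examined checkpoint $\theta$ of level $\ell$, an arriving component $i$ has mass $q_i=w_iQ_i(\theta)$. Arriving components that are not intact *fail*. Let $q$ be the vector of masses of the others, and let $|q|$ be its sum. There are three cases.

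1. If $|q|<P(\theta)/4$, all these components fail.
2. Otherwise, if one of them has $\ell(i)=\ell$ and $q_i>|q|/2$, it *succeeds* and the others fail.
3. Otherwise, those with $\ell(i)=\ell$ fail. The checkpoints of level $\ell+1$ that extend $\theta$ are then examined, and the remaining components arrive at each of them.

Let $\mathcal C_i$ be the event that the transcript passes through a checkpoint at which $i$ succeeds. Let $\mathcal B$ be the event that it passes through an examined checkpoint in case 1. Nothing is examined after cases 1 and 2, so all these events are pairwise disjoint.

Along any transcript, $i$ succeeds or fails by level $\ell(i)$. Hence $\Phi$ is the total failed mass. Write $\Phi=\Phi_0+\Phi_1+\Phi_2$, where $\Phi_0$ counts components that are not intact, $\Phi_1$ counts case 1, and $\Phi_2$ counts cases 2 and 3.

*Bound on $\Phi_0$.* If $P_x(\theta)<Q_i(\theta)/4$, then $(\sqrt{Q_i(\theta)}-\sqrt{P_x(\theta)})^2\ge Q_i(\theta)/4$. By Lemma 7(a) and Markov's inequality, the $Q_i$-probability that $i$ is not intact at time $t_\ell$ is at most $16\cdot27\sigma_i^2/\rho_\ell^2$. By (8), $\Phi_0=O(\xi)$.

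*Bound on $\Phi_2$.* Consider a checkpoint $\theta$ of level $\ell$ in case 2 or 3. Put $\tilde q_i=\min(q_i,|q|-q_i)$. The vector $\tilde q$ is balanced, and $\tilde q\le q$. In both cases, the failed mass is at most $\sum_{i:\ell(i)=\ell}\tilde q_i$. Each index in this sum has $r_i\ge\lambda\rho_\ell$. By (3), the failed mass is at most

$$\frac{\Lambda(q,m_\theta)}{\lambda^2\rho_\ell^2}. \tag{10}$$

To bound $\Lambda$, fix a unit vector $v$ and an intact component $i$. Average the inequality

$$\big(v\cdot(\mu_i-m_\theta)\big)^2\le2\big(v\cdot(x-m_\theta)\big)^2+2\big(v\cdot(x-\mu_i)\big)^2$$

over the points $x\in S_i$ with $P_x(\theta)\ge Q_i(\theta)/4$, and multiply by $q_i$. This gives

$$q_i\big(v\cdot(\mu_i-m_\theta)\big)^2\le\frac{16}N\sum_{x\in S_i}P_x(\theta)\big(v\cdot(x-m_\theta)\big)^2+4q_i\sigma_i^2.$$

Sum over $i$ and use $P(\theta)\le4|q|$ to obtain

$$\Lambda(q,m_\theta)\le16P(\theta)V_\theta+4\sum_iq_i\sigma_i^2\le64|q|V_\theta+4\sum_iq_i\sigma_i^2.$$

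The sum of $|q|V_\theta$ over these checkpoints of level $\ell$ is at most $f(t_\ell)$. Summing (10) and using (8) and (9), we get

$$\Phi_2\le\frac{64\cdot42H+24\xi}{\lambda^2}=O(\xi).$$

*Bound on $\Phi_1$.* By the definition of case 1, $\Phi_1\le P(\mathcal B)/4$. Since $\mathcal B$ is disjoint from every $\mathcal C_i$, inequalities (7) and (8) give

$$P(\mathcal B)\le w_0+\frac1N\sum_i\sum_{x\in S_i}\big(1-P_x(\mathcal C_i)\big)\le w_0+2\Phi+432\xi.$$

Altogether, $\Phi\le\Phi/2+O(\xi+w_0)$, which proves the lemma. ∎

The partitions $\Pi_\ell$ need not be nested, and different components use different levels. The next lemma says that step 3 combines them with a loss independent of the number of levels. Its proof is in section 4.5.

**LEMMA 9.** *Let $G_i\subseteq R_i\subseteq S$, where the $R_i$ are pairwise disjoint. Suppose that each nonempty $G_i$ has a level $\ell_i\le L$ such that*

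(i) *for $\ell_i\le\ell\le L$, every part of $\Pi_\ell$ that meets $G_i$ is contained in $R_i$;*

(ii) *some part of $\Pi_{\ell_i}$ meets $G_i$ and has at least $|G_i|$ points.*

*Then there are pairwise disjoint sets $B_i$, each a node or empty, with*

$$\sum_i|G_i\setminus B_i|\le18\sum_i|R_i\setminus G_i|.$$

We now finish the proof of Theorem 2. The sets $R_i=\{x\in S:P_x(\mathcal C_i)>1/2\}$ are pairwise disjoint. If $Q_i(\mathcal C_i)>0.95$, let

$$G_i=\{x\in S_i:\ \mathrm{TV}(P_x,Q_i)\le0.05\text{ through level }\ell(i)\}.$$

Otherwise, let $G_i$ be empty. Then $G_i\subseteq R_i$. Since $\mathrm{TV}>0.05$ implies $D>1/800$, Markov's inequality gives

$$\delta:=1-\frac1N\sum_i|G_i|\le w_0+20\Phi+800\sum_iw_iD_i=O(\xi+w_0).$$

Take $\ell_i=\min(\ell(i),L)$. For (i), suppose that a part of $\Pi_\ell$ with $\ell\ge\ell_i$ contains both $g\in G_i$ and $x$. Both are within true distance $0.2$ of the center of the ball, so $d_{\ell(i)}(x,g)\le0.4$. Hence

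$$P_x(\mathcal C_i)>0.95-0.05-0.4=1/2.$$

For (ii), consider the first ball removed at level $\ell_i$ that meets $G_i$. Just before its removal, all of $G_i$ remains, and the estimated distances within $G_i$ are at most $0.15$. Since a largest ball is removed, it has at least $|G_i|$ points.

Finally, $\sum_i|R_i\setminus G_i|\le\delta N$. Lemma 9 gives $\mathrm{err}\le19\delta$, and Theorem 2 follows. ∎

**4.4. Proof of Corollary 3.** For the first bound, take $J$ and the margins $r_i$ from Theorem 1. For the second, take all components and $r_i=\gamma\sigma_i$. The quantity $\kappa=\sum_{i\in J}w_i\sigma_i^2/r_i^2$ is at most $24\beta$ or $\gamma^{-2}$, respectively.

For each $i\in J$ with $w_i\ge\varepsilon/k$, let $S_i$ consist of the samples from $F_i$ with $|x-\mu_i|^2\le n\sigma_i^2/\varepsilon$. Put all other points in $S_0$. By Markov's inequality,

$$\mathsf E|S_0|/N\le\sum_{i\notin J}w_i+2\varepsilon.$$

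We use the matrix Chernoff bound [20, Theorem 5.1.1]: if $Y$ is a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$, then $\mathsf E\|Y\|\le(e-1)\|\mathsf EY\|+b\ln n$. For $Y_i=\sum_{x\in S_i}(x-\mu_i)(x-\mu_i)^T$, it gives

$$\mathsf E\|Y_i\|\le(e-1)Nw_i\sigma_i^2+\varepsilon^{-1}\sigma_i^2n\ln n\le3Nw_i\sigma_i^2.$$

Each nonempty $S_i$ is $\sqrt{\|Y_i\|/|S_i|}$-bounded about $\mu_i$. So Theorem 2 applies with the parameter $\hat\kappa=\sum_i\|Y_i\|/(Nr_i^2)$, and $\mathsf E\hat\kappa\le3\kappa$. Both bounds follow from Jensen's inequality, because $1/N\le\varepsilon$ and $\beta\le\sqrt\beta$.

If an adversary replaces some points, put the new points in $S_0$. Deleting the old ones does not increase any $\|Y_i\|$. ∎

**4.5. Proof of Lemma 9.** Fix $i$ with $G_i$ nonempty. Write $G=G_i$, $R=R_i$, and $b=|R\setminus G|$. Consider the singletons and the nodes formed at levels $\ell\ge\ell_i$.

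Associate with each node $B$ the part $A(B)$ for which it was formed, and put $A(\{x\})=\{x\}$ for the initial singletons. A merge involving only one node is regarded as forming a new copy of it. In every case, $|B\cap A(B)|>\frac23|B|$.

Call $B$ *inner* if $A(B)$ meets $G$, and *outer* otherwise. By (i), an inner node has $A(B)\subseteq R$. Call $B$ *heavy* if more than a third of its points lie in $R\setminus G$. The maximal heavy nodes are disjoint, so the union $U$ of all heavy nodes has $|U|\le3b$.

Suppose that $B$ is merged into a node $B'$ of the other type. More than a third of $B$ lies in $A(B)\cap A(B')$. One of these parts is contained in $R$ and the other misses $G$, so $B$ is heavy. It follows that a point outside $U$ belongs only to inner nodes if it is in $G$, and only to outer nodes if it is not.

Let $A$ be the part given by (ii). Since $A\subseteq R$ and $|A|\ge|G|$, we have $|G\setminus A|\le b$. Let $B_i$ be the node formed for $A$, or the empty set if none is formed. Such a node is inner, so

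$$|B_i\setminus G|\le|U|\le3b. \tag{11}$$

Now take a point of $G\setminus(B_i\cup U)$. Just before the merges of level $\ell_i$, it lies in an inner node $B$ with $|B\setminus A|\ge|B|/3$. These nodes are disjoint, and each satisfies $B\setminus A\subseteq U\cup(G\setminus A)$. Their total size is therefore at most $12b$, and

$$|G\setminus B_i|\le15b. \tag{12}$$

To make the $B_i$ disjoint, keep the maximal ones, breaking ties arbitrarily, and replace the others by the empty set. If $B_j$ is discarded because it lies in a retained $B_i$, then $B_j\cap G_j\subseteq B_i\setminus G_i$. By (11), the additional loss is at most $3\sum_i|R_i\setminus G_i|$. Together with (12), this proves the lemma. ∎

**4.6. Proof of Theorem 4.** (a) Take a complete binary tree of depth $d$, with one coordinate for each edge and one component of weight $2^{-d}$ for each leaf. To sample from $F_i$, choose uniformly one of the $d$ subtrees hanging off the path from the root to $i$, and then a uniform leaf $j$ of that subtree. Output the indicator vector of the union of the paths from the root to $i$ and to $j$.

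The output determines the pair $\{i,j\}$ and is equally likely under $F_i$ and $F_j$. So the Bayes error is $1/2$.

The output is the indicator of the path to $i$ plus a vector $y$ supported on the chosen subtree and the edge above it. Given the subtree, $\|\mathsf Eyy^T\|$ is at most the largest row average of the Gram matrix of the possible vectors $y$. This is at most $1+\frac12+\frac14+\dots=2$. The $d$ supports are disjoint, so we may take $\sigma_i^2=2/d$.

Given $\pi$ as in (2), choose an edge with between $1/4$ and $1/2$ of $\pi$ below it. The corresponding coordinate of $\mu_i$ equals $1$ for leaves below the edge and is at most $1/d$ for the others. Its variance under $\pi$ is thus at least $\frac3{16}(1-1/d)^2\ge\frac3{64}$. So (2) holds with $\gamma^2=3d/128\ge d/49$.

(b) Consider sequences of $d$ cells of an $m\times m$ grid. Encode a sequence by $d$ blocks of $2m$ coordinates. In block $t$, the two coordinates for the row and column of the $t$th cell equal $m^{-t}$, and the others are zero. Let $F$ be uniform on these points. Each member of our family is a decomposition of this same $F$.

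For every prefix of length less than $d$, choose one of the $2m$ lines of the grid, that is, a row or a column. Read a sequence until, for the first time, a cell lies on the line chosen for the preceding prefix. That prefix names the component of the sequence. A sequence for which this never happens forms a component by itself. There are $k=\sum_{j=0}^d(m^2-m)^j$ components, so $\log k=\Theta(d\log m)$.

We first bound $\beta$. For a component that stops at cell $t$, we may take $\sigma_i^2=m^{-2t-1}$. Consider the classifier that rounds each coordinate of each block $s$ to the nearer of $0$ and $m^{-s}$, and then follows the stopping rule. It is correct provided that the first $t-1$ blocks, and the coordinate of the chosen line in block $t$, are rounded correctly. For any distribution with the given mean and variance bound, Chebyshev's inequality bounds its error by

$$\frac4m+8\sum_{j\ge1}m^{-2j}\le\frac8m.$$

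These components have total weight at most $d/m$. For the one-point components, take $\sigma_i$ small enough that the error is at most $1/m^2$. Then $\beta\le9d/m^2$.

Now choose the lines independently and uniformly. The sample, and hence the algorithm's tree, is independent of this choice. For large $N$, with probability at least $0.9$, the multiplicities of all $m^{2d}$ points are within a factor $2$ of one another. Fix such a sample and a tree.

Consider a prefix of length $j<d$, and let $X$ be the set of sample points with this prefix. Each line defines a subset $C\subseteq X$, consisting of the points whose next cell is on that line. The sizes of these $2m$ sets sum to $2|X|$. Say that a node $B$ *captures* $C$ if $|B\triangle C|<|C|/10$.

Nodes $B$ and $B'$ that capture different sets $C$ and $C'$ are disjoint. Indeed, $B\subseteq B'$ would give

$$0.9|C|<|B\cap C|\le|C\cap C'|+|B'\setminus C'|\le\tfrac2m|C|+0.2|C|\le0.7|C|.$$

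So the captured sets have total size at most $\frac{10}9|X|$, and the others have total size at least $\frac89|X|$.

The stopping rule reaches this prefix with probability $(1-1/m)^j$. Summing over prefixes, the expected number of points in uncaptured components is at least

$$\sum_{j<d}\Big(1-\frac1m\Big)^j\frac{4N}{9m}\ge\frac{4N}9\big(1-e^{-d/m}\big)\ge0.28\,\frac{dN}m.$$

An uncaptured component $S_i$ has $|B_i\triangle S_i|\ge|S_i|/10$. For the best choice of disjoint nodes, $\sum_i|B_i\triangle S_i|\le2N\cdot\mathrm{err}$. The expected error, averaged over the family, is therefore at least $0.9\cdot0.014\,d/m\ge d/(80m)$. ∎

## 5. Concluding remarks.

We have shown that iterated PCA competes with the best classifier on every arrangement of weights, means, and variances, without knowing any of them. Tail assumptions such as logconcavity are not needed. Neither is a lower bound on the weights.

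Selecting the right nodes of the tree requires some further information in general. A union bound over the $(2N)^k$ choices shows that $O(\varepsilon^{-2}k\log N)$ random labels suffice to come within $\varepsilon$ of the best choice. For logconcave components, it would be interesting to make the selection without labels.

Two further questions remain. One is to close the gap of $\sqrt{\log(1/\beta)}$ between Corollary 3 and Theorem 4(b). The other is to obtain the same guarantee with a running time close to that of ordinary PCA.

Finally, $\beta$ uses only the largest variance of each component. Separation relative to the variance in a particular direction, raised at the end of [13], is a different problem and is not covered by our results.
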